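\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\cp}{\mathrm{cap}}

\begin{document}

\title{Coded Cooperative Data Exchange with Private Packets Asymptotically
Meets the Cut-Set Bound on Every Undirected Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the {\em coded cooperative data exchange problem}, each of the $n$ clients
of a connected undirected graph holds some packets, and all clients must learn
all packets using as few local broadcasts as possible. Packets are indivisible,
and we take them from a field of size at least $2n$. Gonen and Langberg showed
that the optimum is NP-hard to approximate within a factor of $\Omega(\log n)$.

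We show that this hardness vanishes if every client holds one packet that no
other client holds. The remaining packets may be distributed arbitrarily. On
every graph, the optimum is then within a factor of $1+O(n^{-c})$ of the cut-set
linear program, for an absolute constant $c>0$. For fixed $\eps$ and large $n$,
a scheme within $1+\eps$ of this bound can be found in randomized polynomial
time. The result covers all-to-all gossip, whose uncoded version remains hard to
approximate within $\Omega(\log n)$.

For instances without private packets, we show that splitting each packet into
$(D/\eps)^{O(1)}\log n$ chunks, each a field element, suffices to come within
$1+\eps$ of the cut-set bound on a graph of diameter $D$. This answers a
question of Courtade and Wesel up to a polynomial, since $\Omega(D)$ chunks and
$\Omega(\log n)$ chunks are each necessary in the worst case.
\end{abstract}

\section{Introduction}

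An instance of the coded cooperative data exchange problem consists of a
connected undirected graph on $n$ clients, a set of $k$ packets, and the subset
of packets that each client holds at the start. A broadcast carries one possibly
encoded packet from a client to all of its neighbors. One seeks the least number
$NC$ of broadcasts after which every client knows every packet.

The problem was introduced for complete graphs by El Rouayheb et al.\
\cite{RSS}, and on these graphs it can be solved efficiently \cite{SSBR,CW}. On
general graphs there is a natural lower bound $LP$, the value of the cut-set
linear program. Courtade and Wesel \cite{CW} proved that $LP$ is approached when
packets are split into $t$ chunks and $t$ tends to infinity (see also
\cite{Lun}). They left open how large $t$ must be. For indivisible packets they
came close to $LP$ on $d$-regular, $d$-connected graphs with randomly
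distributed packets, as $k$ tends to infinity.

Gonen and Langberg \cite{GL} studied indivisible packets on general graphs, with
$k$ polynomial in $n$. They proved that $NC$ is NP-hard to approximate within
$\Omega(\log n)$. Using uncoded schemes built on dominating sets, they obtained
the ratio $O(k\log n)$ in general and $O(\log n)$ when the clients hold disjoint
sets of packets.

The most studied special case is {\em all-to-all gossip}, in which each client
starts with one packet of its own. It is a basic model for energy-efficient
wireless broadcast. Fragouli et al.\ \cite{FWL} determined the benefit of coding
on the ring and the wrap-around grid. Loyola et al.\ \cite{Loy} treated the line
and the planar grid, and gave a heuristic for random topologies. Adjih et al.\
\cite{ACJ} found near-optimal rates for single-source broadcast in large
homogeneous planar networks. Other work bounds the {\em time} taken by coded
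dissemination, under a given communication process \cite{Hae} or over
point-to-point links \cite{EGP}. We know of no earlier result that gives a
near-optimal number of broadcasts for gossip on arbitrary graphs.

\subsection{Our contribution}

Throughout, graphs are connected and undirected, and the field has at least $2n$
elements. Call a packet {\em private} if exactly one client holds it.

Our main result (Theorem~\ref{thm:main}) concerns instances in which every
client holds at least one private packet. Nothing else is assumed about the
graph or the side information. We prove that
\[
LP\le NC\le\bigl(1+O(n^{-c})\bigr)\,LP
\]
for an absolute constant $c>0$. For every fixed $\eps$ and all large $n$, we
also construct a scheme with at most $(1+\eps)LP$ broadcasts in randomized
polynomial time. In particular, this determines the cost of all-to-all gossip
asymptotically on every graph, and it improves the ratio $O(\log n)$ of
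\cite{GL} for gossip to $1+\eps$. Coding changes the complexity of the problem
here, since uncoded gossip is hard to approximate within $\Omega(\log n)$. There
is no conflict with \cite{GL}, whose hard instances have clients without private
packets.

Our second result (Theorem~\ref{thm:split}) allows arbitrary side information.
On a graph of diameter $D$, splitting each packet into $(D/\eps)^{O(1)}\log n$
chunks, each a field element, brings the cost within $1+\eps$ of the cut-set
bound. No splitting is needed if the clients hold disjoint sets and each misses
either no packet or at least that many packets.

Two obstacles separate $NC$ from $LP$. The first is {\em causality}: a solution
of the linear program may rely on information flowing around cycles, whereas
broadcasts must be put in order. The second is {\em integrality}: vertex cuts do
not survive independent rounding. After the preliminaries of
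Section~\ref{sec:model}, we show in Section~\ref{sec:gaps} that each obstacle
alone can force a gap. Section~\ref{sec:sched} uses private packets to order the
broadcasts, with an additive loss of $O_\eps(n)$. Section~\ref{sec:round} gives
a dependent rounding, which handles the instances where that loss is too large.
Section~\ref{sec:main} derives the two theorems, and Section~\ref{sec:end} lists
open questions.

In comparison with \cite{CW}, where the graph is fixed and the number of packets
or chunks grows, our bounds are uniform over all graphs. The first already
applies with one packet per client.

\section{Model Definition and Preliminaries}
\label{sec:model}

\subsection{The problem and the cut-set bound}

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ clients and diameter
$D$. The $k$ packets are elements of $F_q$, where $q\ge2n$, and each is held by
at least one client. Client $v$ misses $r_v$ packets, and we assume that some
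$r_v$ is positive. A {\em scheme} is a fixed sequence of broadcasts. Each is an
element of $F_q$ that the sender computes from what it holds or has heard. A
client that knows all packets is {\em omniscient}, and $NC$ is the least length
of a scheme that makes all clients omniscient. An algorithm is {\em efficient}
if its expected running time is polynomial in $n$ and $k$.

We write $N(v)$ for the set of neighbors of $v$. For $S\subseteq V$, let $N[S]$
consist of $S$ and its neighbors, and let $\Gamma(S)=N[S]\setminus S$. Let
$f(S)$ be the number of packets held by no client of $S$. For a vector $y$ we
write $y(S)=\sum_{u\in S}y_u$ and $|y|=y(V)$. The cut-set bound is
\begin{equation}\label{eq:lp}
LP=\min\{|x| : x\ge0,\ x(\Gamma(S))\ge f(S)
\text{ for all nonempty }S\subseteq V\}.
\end{equation}
It satisfies $LP\le NC$ \cite{CW}. By the max-flow min-cut theorem, $x$ is
feasible exactly when every client can receive a flow of value $k$ from the
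packets, where each packet has capacity $1$ and each relaying client $u$ has
capacity $x_u$. So $LP$ can be computed efficiently.

From now on $x$ is a fixed rational optimal solution. Note that
$x(N(v))\ge r_v$. Until Section~\ref{sec:main}, $\eps>0$ is smaller than a
suitable absolute constant. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are
absolute.

\subsection{Schedules and routes}

A {\em schedule} is a sequence of broadcasts whose senders are specified but
whose contents are not. A packet is {\em heard} by its holders, and a broadcast
is heard by the neighbors of its sender. A {\em route} to $v$ is a packet
followed by zero or more broadcasts in chronological order, such that each
element is heard by the sender of the next and the last is heard by $v$. Let
$\lambda(v)$ be the maximum number of pairwise disjoint routes to $v$.

\begin{lemma}[\cite{ACLY,Jag,CW}]\label{lem:code}
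Given a schedule, one can efficiently choose linear contents so that each client
$v$ ends with at least $\lambda(v)$ independent combinations of the packets.
Conversely, if some choice of contents makes $v$ omniscient, then
$\lambda(v)=k$.
\end{lemma}

\begin{proof}
Routes are the paths of an acyclic network with one unit-capacity node for each
packet and each broadcast. The converse is the min-cut bound in this network.
For the first part, add $k-\lambda(v)$ dummy arcs from the source to each sink
$v$. Each of the $n$ sinks now has $k$ disjoint paths from the source. Since
$q\ge2n$, the polynomial algorithm of \cite{Jag} finds a linear code that gives
every sink rank $k$. Without the dummy arcs, the map from the packet nodes to
$v$ has rank at least $\lambda(v)$.
\end{proof}

It will be enough to deliver almost everything, by the next lemma. Its proof
grows the omniscient set as in the usual construction of a connected dominating
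set from a dominating set (see \cite{GK}).

\begin{lemma}\label{lem:clean}
Suppose that after a linear scheme each client $v$ lacks at most $\eta r_v$
dimensions, and that $\eta r_v\ge4\ln(4n)$ whenever $r_v>0$. Then one can
efficiently finish the exchange with $O(\eta|x|)$ more broadcasts.
\end{lemma}

\begin{proof}
Round the entries of $2\eta x$ independently to adjacent integers, preserving
expectations. By the Chernoff and Markov inequalities, with probability at least
$1/2$ the result $z$ satisfies $|z|\le8\eta|x|$ and $z(N(v))\ge\eta r_v$ for all
$v$.

Every third vertex of a shortest path of length $D$ gives at least $D/3$ clients
with disjoint neighborhoods. One of them lacks at most $3|z|/D$ dimensions.
Forwarding that many suitable packets to it makes it omniscient with at most
$3|z|$ broadcasts.

Now take a client $v$ that is not omniscient but has an omniscient neighbor $w$.
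{\em Serve} each $u\in N(v)$ that has not yet been served, by repeating the
following $z_u$ times. Client $w$ picks a combination that is new to every
non-omniscient neighbor of $u$, and then $w$, $v$ and $u$ broadcast it in turn.
Such a combination exists because fewer than $q$ proper subspaces cannot cover
$F_q^k$. Once all of $N(v)$ is served, $v$ is omniscient. Continue until all
clients are omniscient. No client is served twice, so this stage uses at most
$3|z|$ broadcasts.
\end{proof}

\section{Intractability and Gap Results}
\label{sec:gaps}

We begin with three simple facts that delimit our theorems. The first is the
reduction of \cite{GL}, applied to gossip.

\begin{lemma}\label{lem:uncoded}
The optimum of uncoded all-to-all gossip is NP-hard to approximate within
$\Omega(\log n)$.
\end{lemma}

\begin{proof}
Let $CDS$ be the size of a minimum connected dominating set. The senders of any
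one packet form a connected dominating set. Conversely, any such set together
with the packet's owner can spread the packet. So the optimum lies between
$n\cdot CDS$ and $n(CDS+1)$. Finally, $CDS$ is within a factor of $3$ of the
domination number, which is hard to approximate within $\Omega(\log n)$
\cite{RS}.
\end{proof}

\begin{lemma}\label{lem:path}
On the path $v_1,\dots,v_n$, let each end hold $t$ private packets and let the
other clients hold nothing. Then $NC/LP\ge2-(t+2)/n$.
\end{lemma}

\begin{proof}
The vector with all entries $t$ is feasible, so $LP\le tn$. By
Lemma~\ref{lem:code}, a scheme contains $t$ disjoint chronological sequences of
broadcasts by $v_1,\dots,v_{n-1}$, and $t$ such sequences by $v_n,\dots,v_2$.
Two sequences of opposite directions share at most one broadcast. Hence
$NC\ge2t(n-1)-t^2$.
\end{proof}

With $t=n/2$, every client misses at least $n/2$ packets, yet the gap is at
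least $3/2-o(1)$. So in our main result it would not suffice to assume that
every client misses $\Omega(n)$ packets.

\begin{lemma}\label{lem:clique}
For infinitely many $n$ and every $t$, there is an instance with $D\le3$ and $t$
packets, all with the same holders, for which $NC/LP=\Omega((\log n)/t)$.
\end{lemma}

\begin{proof}
Take a clique of $2h$ clients that hold all packets. For every $h$-subset of the
clique, add a client that holds nothing and is adjacent to that subset. Then
$h=\Theta(\log n)$. Weight $t/h$ on each clique vertex is feasible, so
$LP\le2t$. In any scheme, at least $h+1$ clique vertices must broadcast.
\end{proof}

Read $t$ as the number of chunks per packet. The last two lemmas then show that
$\Omega(D)$ chunks and $\Omega(\log n)$ chunks can each be necessary to come
within a factor of $3/2$ of the cut-set bound.

\section{Scheduling with Private Packets}
\label{sec:sched}

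In this section every client holds a private packet, and we fix one for each
client. We assume that $|x|\ge n\eps^{-21}$. Put $\delta=\eps/10$ and
$\xi=\lceil C_0n\eps^{-9}\rceil$, where $C_0$ is a large constant. Define
\[
g(S)=f(S)+|S|.
\]
Then $g(S)-n$ counts the packets missing from $S$ other than the $n$ fixed ones.
Hence $g\ge n$, the function $g$ is nonincreasing, and
\begin{equation}\label{eq:super}
g(S')-g(S'\cup U)\ge g(S)-g(S\cup U)\qquad\text{whenever }S'\subseteq S.
\end{equation}
The constraints of \eqref{eq:lp} read $x(\Gamma(S))\ge g(S)-|S|$. We call a
nonempty set $S$ {\em open} if $N[S]\ne V$.

We let the clients broadcast periodically, with the private packets filling the
pipeline as in the ring scheme of \cite{FWL}. This works if the rates across
open sets reach $g(S)$, which is more than $x$ guarantees. We show that the
shortfall is cheap to repair, except along long thin parts of the graph that we
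call bridges. A bridge can be run faster and stopped earlier, so that its own
cost does not change.

\subsection{Timed schedules}

A {\em timed schedule} has two phases. In the first, every client broadcasts
once, and some sets $Y\subseteq V$ are {\em primed}. To prime $Y$, choose an
{\em anchor}, which is a client missing at most $\xi$ packets. The anchor
broadcasts $\xi$ times. In addition, for each packet held in $Y$ and missed by
the anchor, one of its holders in $Y$ broadcasts once. So priming a set takes at
most $2\xi$ broadcasts.

The second phase runs over times $\tau\in[0,1]$ with piecewise constant rates
$y^\tau_u\ge0$. Client $u$ makes its $i$th timed broadcast when the integral of
its rate first reaches $i$. Ties are ordered arbitrarily.

\begin{lemma}\label{lem:timed}
For every timed schedule and client $v$, there are connected sets
$S_\tau\ni v$, $\tau\in[0,1]$, which shrink as $\tau$ grows and have the
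following property. Suppose that $Y=\emptyset$, or that $f(S_0)\le\xi$ and $Y$
is a union of primed sets that lie in $N[S_0]$ together with their anchors. Then
\begin{equation}\label{eq:timed}
\lambda(v)\ge k-g(S_0\cup Y)+|Y|
+\int_0^1y^\tau(\Gamma(S_\tau)\setminus Y)\,d\tau.
\end{equation}
\end{lemma}

\begin{proof}
By Menger's theorem, some set $\mathcal C$ of $\lambda(v)$ packets and
broadcasts meets every route to $v$. Call a broadcast {\em live} if it begins a
chronological chain of broadcasts outside $\mathcal C$, each heard by the next
sender and the last heard by $v$. Let $S_\tau$ consist of $v$ and the senders of
live timed broadcasts at times at least $\tau$. These sets are connected and
shrink with $\tau$. We count the elements of $\mathcal C$.

Every packet held in $S_0$ is in $\mathcal C$. If $u\in\Gamma(S_0)$, then
$\mathcal C$ meets every pair formed by a packet of $u$ and a first-phase
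broadcast of $u$. We choose disjoint pairs of this kind as follows. Consider a
packet held in $Y$ but not in $S_0$, and a primed set of the union that holds
it. If the anchor misses the packet, pair it with its priming broadcast.
Otherwise pair it with one of the anchor's $\xi\ge f(S_0)$ broadcasts. Also, for
each $u\in\Gamma(S_0)\setminus Y$, pair its private packet with its first
broadcast. So far we have found
$k-f(S_0\cup Y)+|\Gamma(S_0)\setminus Y|$ elements of $\mathcal C$.

For $u\in N[S_0]\setminus Y$, the times $\tau$ with $u\in\Gamma(S_\tau)$ form an
interval. A broadcast of $u$ in the interior of this interval belongs to
$\mathcal C$, since otherwise it would be live. The number of these broadcasts
is at least the integral of $y_u^\tau$ over the interval, minus one. Summing
over $u$ gives the integral in \eqref{eq:timed} minus $|N[S_0]\setminus Y|$. The
lemma follows because $f(S_0\cup Y)+|S_0\setminus Y|=g(S_0\cup Y)-|Y|$.
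\end{proof}

\subsection{Bridges}

Let $T_1\subset\dots\subset T_7$ be open sets with $N[N[T_j]]\subseteq T_{j+1}$
for $j<7$. For $j\in\{2,5\}$ put
\[
I_j=T_{j+1}\setminus N[T_{j-1}],\qquad P_j=N[T_{j+1}]\setminus T_{j-1}.
\]
These sets form a {\em bridge} with parameters $\gamma\ge n$ and
$\phi\le1-\eps$ if $|T_7\setminus T_1|\le\delta n$, both $x(P_2)$ and $x(P_5)$
are at most $\xi$, and
\[
\gamma-\delta n\le g(T_j)\le\gamma,\qquad x(\Gamma(T_j))\le\phi\gamma
\qquad(1\le j\le7).
\]
Its {\em sides} are $A=T_1$ and $B=V\setminus N[T_6]$, and its {\em middle} is
$Z=T_4\setminus N[T_3]$. The sets $A,P_2,Z,P_5,B$ partition $V$. The {\em core}
$K=N[T_4]\setminus T_3$ satisfies
\[
N[Z]\subseteq K,\qquad
N[K]\subseteq I_2\cup K\cup I_5\subseteq P_2\cup Z\cup P_5.
\]
For $j\in\{2,5\}$ we have $\emptyset\ne\Gamma(T_j)\subseteq I_j$ and
$N[I_j]\subseteq P_j$. Thus every client of $I_j$ misses at most $\xi$ packets.
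Also $\Gamma(I_j)\subseteq\Gamma(T_{j-1})\cup\Gamma(T_{j+1})$, so
\begin{equation}\label{eq:gate}
\gamma-2\delta n\le g(I_j)-|I_j|\le x(\Gamma(I_j))\le2\phi\gamma.
\end{equation}
In particular $\phi\ge1/3$.

The next lemma says that if a bridge runs $1/\phi$ times faster, then its core
is almost omniscient by time $\phi$.

\begin{lemma}\label{lem:bridge}
Fix a bridge. Let $y\ge0$ satisfy $y\ge x/\phi$ on $Z$, $y\ge3x/\delta$ on
$P_2\cup P_5$, and $y(\Gamma(U))\ge(1-\eps)g(U)$ for all open $U$. Let
$S\subseteq S_0$, where $S$ is connected and meets $K$. Call $A$ {\em covered}
if $A\cup I_2\subseteq N[S_0]$, and call $B$ covered if
$B\cup I_5\subseteq N[S_0]$. If $Y$ is the union of the covered sides, then
\[
\phi\,y(\Gamma(S)\setminus Y)\ge g(S_0\cup Y)-|Y|-2\eps g(S_0).
\]
\end{lemma}

\begin{proof}
Write $g_0=g(S_0)\ge n$ and $\Lambda=g(S_0\cup Y)-|Y|$. Then
$0\le\Lambda\le g_0$ and $\Lambda\le g(Y)-|Y|=f(Y)$. We first dispose of three
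easy cases.

If both sides are covered, then
$\Lambda\le f(A\cup B)\le f(T_1)-f(T_7)\le2\delta n$, and there is nothing to
prove.

If $S$ meets neither $I_2$ nor $I_5$, then $S\subseteq K$. So $\Gamma(S)$ avoids
$Y$, and $\phi\,y(\Gamma(S))\ge x(\Gamma(S))\ge g_0-\delta n$.

Otherwise let $S$ meet $I=I_j$, and write $P=P_j$ and $T=T_j$. If
$x(\Gamma(S)\cap P)\ge\delta g_0$, then $\phi\,y(\Gamma(S)\cap P)\ge g_0$, and we
are done.

So assume that $x(\Gamma(S)\cap P)<\delta g_0$. Since
$\Gamma(S\cap I)\subseteq(\Gamma(I)\cap S)\cup(\Gamma(S)\cap P)$,
\eqref{eq:gate} gives
\begin{equation}\label{eq:local}
g_0\le g(S\cap I)\le x(\Gamma(S\cap I))+|I|\le2\phi\gamma+2\delta g_0.
\end{equation}
In particular $g_0\le3\gamma$. We claim that $W=V\setminus N[S]$ misses $I$.
Indeed, $\Gamma(W\cap I)\subseteq(\Gamma(I)\cap W)\cup(\Gamma(S)\cap P)$. If
$W\cap I$ were nonempty, we would get
\[
2\gamma-3\delta n\le x(\Gamma(S\cap I))+x(\Gamma(W\cap I))
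\le x(\Gamma(I))+2\delta g_0\le2(1-\eps)\gamma+6\delta\gamma,
\]
which is impossible as $\delta=\eps/10$.

Put $\alpha=g(S\cup T)\le\gamma$. Since $\Gamma(T)\subseteq I\subseteq N[S]$, we
have $\Gamma(S\cup T)\subseteq\Gamma(S)\setminus T$. If $B$ is not covered, then
$W$ meets $(B\cup I_5)\setminus I$, which is disjoint from $N[T]$. So $S\cup T$
is open, and
\begin{equation}\label{eq:outer}
y(\Gamma(S)\setminus T)\ge(1-\eps)\alpha.
\end{equation}
Since $W\cap T\subseteq N[T_{j-1}]$, we have
$\Gamma(W\cap T)\subseteq\Gamma(S)\cap T$. If $A$ is not covered, then $W$ meets
$(A\cup I_2)\setminus I\subseteq T$. So $W\cap T$ is nonempty, and it is open
because it has no neighbor in $S$. Therefore
\begin{equation}\label{eq:inner}
y(\Gamma(S)\cap T)\ge(1-\eps)(\gamma-\delta n).
\end{equation}
In each remaining case we show that
$\phi\,y(\Gamma(S)\setminus Y)\ge(1-\eps)(\Lambda-4\delta g_0)$, which suffices.

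{\em Case $Y=B$.} Here $\Lambda\le f(B)\le x(\Gamma(T_6))\le\phi\gamma$. Use
\eqref{eq:inner}.

{\em Case $Y=A$.} From $\phi\gamma\ge x(\Gamma(A))\ge\gamma-\delta n-|A|$ we get
$(1-\phi)\alpha\le|A|+\delta n$. By \eqref{eq:super},
$\alpha\ge g(S_0\cup T)\ge g(S_0\cup A)-\delta n$. So
$\phi\alpha\ge\Lambda-2\delta n$. Use \eqref{eq:outer}.

{\em Case $Y=\emptyset$.} By \eqref{eq:super},
$g(S\cap I)-g(S)\ge g((S\cap I)\cup T)-\alpha\ge\gamma-\delta n-\alpha$. With
\eqref{eq:local} and $\alpha\le\gamma$, this gives
\[
\Lambda=g_0\le g(S)\le2\phi\gamma-\gamma+\alpha+3\delta g_0
\le\phi(\gamma+\alpha)+3\delta g_0.
\]
Add \eqref{eq:outer} and \eqref{eq:inner}.
\end{proof}

\subsection{Finding the bridges}

Consider a collection of bridges, which may overlap. Let $\sigma_u\in[1,3]$ be
the largest value of $1/\phi$ among the bridges whose middle contains $u$, and
let $\sigma_u=1$ if there is none. Write $\sigma x$ for the vector
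$(\sigma_ux_u)_{u\in V}$.

\begin{lemma}\label{lem:find}
Suppose that some client $\rho$ has $r_\rho\le n/\eps$. One can efficiently find
$O(\eps^{-10})$ bridges and a vector $p\ge0$ with $|p|\le\eps|x|$, such that
$(\sigma x+p)(\Gamma(S))\ge(1-\eps)g(S)$ for all open $S$.
\end{lemma}

\begin{proof}
Start with no bridges. For the current collection, let
$\Delta(S)=(1-\eps)g(S)-(\sigma x)(\Gamma(S))$. Minimize $|p|$ subject to
$p\ge0$ and $p(\Gamma(S))\ge\Delta(S)$ for all open $S$. If the minimum is at
most $\eps|x|$, stop. Otherwise we find a new bridge that raises $|\sigma x|$ by
$\Omega(\eps^{10}|x|)$. Since $|\sigma x|\le3|x|$, this happens $O(\eps^{-10})$
times.

{\em Deficient sets.} For open $S$ we have $\Delta(S)\le|S|-\eps g(S)\le n$.
Also $x(\Gamma(S))\ge f(V\setminus N[S])\ge|S|$. Hence $\Delta(S)>0$ implies
\begin{equation}\label{eq:def}
|S|>\eps n,\qquad g(S)<n/\eps,\qquad f(S)>\eps n.
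\end{equation}
By duality, there are weights $\mu_S\ge0$ on the open sets with $\Delta(S)>0$
such that
\[
\sum_S\mu_S\Delta(S)>\eps|x|,\qquad
\sum_{S:\,u\in\Gamma(S)}\mu_S\le1\quad\text{for all }u.
\]

{\em Reduction to one pair of clients.} Let $w_0$ be a uniformly random client.
Independently, let $w_1=\rho$ with probability $1/2$, and otherwise let $w_1$ be
a holder of a uniformly random packet missed by $\rho$. Take $S$ with $\mu_S>0$.
By \eqref{eq:def}, $\Pr[w_0\in S]\ge\eps$. Moreover
$\Pr[w_1\notin S]\ge\eps^2/2$. This is clear if $\rho\notin S$. If $\rho\in S$,
then more than $\eps n$ of the at most $n/\eps$ packets missed by $\rho$ have no
holder in $S$.

The sets with $w_1\in\Gamma(S)$ contribute at most $n$ to
$\sum\mu_S\Delta(S)$. So for some pair $w_0,w_1$, the sets with $w_0\in S$ and
$w_1\notin N[S]$ contribute at least $\eps^4|x|/2-n\ge\eps^4|x|/4$. Set all
other weights to zero.

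{\em Reduction to a chain.} Let $\ell=\sum\mu_S$ and
$h(u)=\sum_{S\ni u}\mu_S$. For $0\le\theta<\ell$, the set
$U(\theta)=\{u:h(u)>\theta\}$ contains $w_0$ and avoids $N[\{w_1\}]$, so it is
open. For every edge $uw$,
\[
h(w)-h(u)\le\sum_{S:\,u\in\Gamma(S)}\mu_S\le1.
\]
Thus the values of $\theta$ with $u\in\Gamma(U(\theta))$ have measure at most
$\sum_{S:u\in\Gamma(S)}\mu_S$. A packet is missing from $U(\theta)$ as soon as
$\theta$ reaches the maximum of $h$ over its holders. These values of $\theta$
have measure at least the total weight of the sets that miss the packet.
Finally, $\int|U(\theta)|\,d\theta=\sum\mu_S|S|$. Together these facts give
\[
\int_0^\ell\Delta(U(\theta))\,d\theta\ge\sum_S\mu_S\Delta(S)\ge\eps^4|x|/4.
\]
So $\Delta(U(\theta))>0$ on a set of measure at least $\eps^4|x|/(4n)$.

For these $\theta$, the numbers $|U(\theta)|$, $g(U(\theta))$ and
$x(\Gamma(U(\theta)))$ are at most $n$, $n/\eps$ and $n/\eps$ respectively.
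Classify $\theta$ by the intervals of length $\delta n$ that contain the three
numbers. There are $O(\eps^{-5})$ classes. Hence one class contains
$J=\Omega(\eps^9|x|/n)$ values at mutual distance at least $2$. They give sets
$U_1\subset\dots\subset U_J$ with $N[N[U_i]]\subseteq U_{i+1}$. Note that $J$ is
large, since $|x|\ge n\eps^{-21}$.

{\em The new bridge.} Put $\gamma=g(U_1)$ and
$\phi=\max_ix(\Gamma(U_i))/\gamma$. As $\Delta(U_i)>0$, we have $\phi\le1-\eps$.
Each client lies in at most three of the sets $N[U_{i+1}]\setminus U_{i-1}$. So
there are indices $a\in[2,J/3]$ and $b\in[2J/3,J-2]$ for which this set has
$x$-weight $O(|x|/J)\le\xi$. Then
\[
U_{a-1},\ U_a,\ U_{a+1},\ U_{b-1},\ U_b,\ U_{b+1},\ U_{b+2}
\]
is a bridge. Its middle contains the $\Omega(J)$ disjoint sets $\Gamma(U_i)$
with $a+2\le i\le b-2$. Each had $\sigma x$-weight below $(1-\eps)\gamma$. After
we add the bridge, each has weight at least
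$(\phi\gamma-\delta n)/\phi\ge(1-3\delta)\gamma$. The total gain is
$\Omega(\eps nJ)=\Omega(\eps^{10}|x|)$.

{\em Efficiency.} The function $p(\Gamma(S))-\Delta(S)$ is submodular. To
separate over the constraints, minimize it for each pair $w_0,w_1$ over the sets
that contain $w_0$ and avoid $N[\{w_1\}]$. The ellipsoid method then yields $p$
and an optimal dual solution of polynomial support \cite{GLS}. The number of
iterations is polynomial because $n\eps^{-21}\le|x|\le nk$.
\end{proof}

\subsection{The algorithm}

\begin{theorem}\label{thm:large}
Suppose that every client holds a private packet, $LP\ge n\eps^{-21}$, and
$\eps(n-1)\ge\ln(4n)$. Then a scheme with $(1+O(\eps))LP$ broadcasts can be
found efficiently.
\end{theorem}

\begin{proof}
We build a timed schedule of length $(1+O(\eps))|x|$ with
$\lambda(v)\ge k-4\eps r_v$ for all $v$. Since $r_v\ge n-1$,
Lemmas~\ref{lem:code} and~\ref{lem:clean} then finish the proof.

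If all clients have $r_v>n/\eps$, use the rates $y^\tau=x$ and prime nothing.
Inequality \eqref{eq:timed} with $Y=\emptyset$ gives
$\lambda(v)\ge k-g(S_0)+f(S_0)\ge k-n$, which suffices.

Otherwise apply Lemma~\ref{lem:find}. Prime $V$ with anchor $\rho$. For each
bridge, prime $A$ with an anchor in $I_2$ and $B$ with an anchor in $I_5$. Let
$P^*$ be the union of the sets $P_2,P_5$ of all bridges, and use the rates
\[
y_u^\tau=\sigma_ux_u\,\mathbf 1[\tau\le1/\sigma_u]+p_u
+(3/\delta)\,x_u\,\mathbf 1[u\in P^*].
\]
The number of broadcasts is at most
\[
|x|+|p|+n+O(\eps^{-10}\xi/\delta)\le(1+\eps)|x|+O(n\eps^{-20})
=(1+O(\eps))|x|.
\]
The vector $y=y^0$ satisfies the hypotheses of Lemma~\ref{lem:bridge} for every
bridge.

Fix $v$ and the sets $S_\tau$ of Lemma~\ref{lem:timed}. Since
$g(S_0)\le r_v+1\le2r_v$, it suffices to prove that
$\lambda(v)\ge k-2\eps g(S_0)$. Call a client $u$ {\em late} if
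$u\in\Gamma(S_\tau)$ for some $\tau>1/\sigma_u$.

Suppose that no client is late, so that $y^\tau=y$ on $\Gamma(S_\tau)$. If $S_0$
is open, then so is every $S_\tau$, and
$y(\Gamma(S_\tau))\ge(1-\eps)g(S_0)$. The same bound holds if $f(S_0)>\xi$,
because then $x(\Gamma(S_\tau))\ge f(S_0)\ge(1-\eps)g(S_0)$. In both cases use
\eqref{eq:timed} with $Y=\emptyset$. Otherwise $N[S_0]=V$ and $f(S_0)\le\xi$,
and \eqref{eq:timed} with $Y=V$ gives $\lambda(v)\ge k$.

Suppose now that some client is late, and take a late $u$ with $\sigma_u$
maximum. Then $u$ lies in the middle of a bridge with $\phi=1/\sigma_u$. For all
$\tau\le\phi$, we have $y^\tau=y$ on $\Gamma(S_\tau)$ by the choice of $u$. For
these $\tau$, the set $S_\tau$ contains a neighbor of $u$ and so meets the core.
Let $Y$ be the union of the covered sides. If $Y\ne\emptyset$, then the
connected set $S_0$ leaves the core. It therefore meets $I_2\cup I_5$, and so
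$f(S_0)\le\xi$. Thus \eqref{eq:timed} applies to $Y$. By
Lemma~\ref{lem:bridge}, the integral over $[0,\phi]$ is already at least
$g(S_0\cup Y)-|Y|-2\eps g(S_0)$.
\end{proof}

\section{Rounding the Cut-Set Solution}
\label{sec:round}

When $LP=O(n)$ we cannot afford to round every $x_u$ up. Independent rounding
also fails. If two cliques are joined by a matching, then the two ends of each
matching edge must be rounded together, an example familiar from vertex sampling
\cite{CGK}. We show that each broadcast needs to be correlated with only one
predecessor. Private packets are not assumed in this section.

\subsection{Setting}

Fix an integer $L\ge1/\eps$, and put
\[
b=2L+2,\qquad R=\lceil(L+1)/\eps\rceil,\qquad M=bL^2R^3=O(L^9).
\]
For a large constant $C_1$, we assume that
\begin{equation}\label{eq:big}
\text{every client $v$ has $r_v=0$ or $r_v\ge C_1L^{10}\log n$.}
\end{equation}
Partition the packets into {\em sources}. A source $i$ is a set of $x_i$ packets
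with the same holders. It is either {\em single}, with $x_i=1$, or {\em large},
with $x_i\ge\eps^{-2}$. As before, $|x|$ is a sum over clients only. Clients and
sources are called {\em emitters}. A source is heard by its holders, and a
client is heard by its neighbors.

For now we allow {\em gifts}. A gift is an extra starting point for a route,
used in place of a packet. It is heard either by one client or by the holders of
one single source. A gift to one client $u$ with $r_u=0$ is {\em free}, and all
other gifts are {\em counted}. Gifts are removed in Section~\ref{sec:main}.

For each client $v$, fix a rational flow of value $k$ to $v$ within the
capacities $x$. Let $d(w,v)\le x_w$ be the amount that the emitter $w$ delivers
to $v$ in this flow. Choose an integer $Q$ such that all $x_w$, all flow values
and all numbers $d(w,u)x_u/M$ are multiples of $1/Q$. Replace each emitter $w$
by $Qx_w$ {\em atoms}. Atoms are used only to prove existence, so the size of
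$Q$ does not matter.

\subsection{One feeder per atom}

Build a network with a root, nodes $a^-,a^+$ for each atom $a$, a node $\out(w)$
for each emitter $w$, and a node $\inn(u)$ for each client $u$. The arc
$a^-\to a^+$ has capacity $1$. The {\em pool arc} $\out(w)\to\inn(u)$ has
capacity $Q\,d(w,u)x_u/M$. The following arcs have infinite capacity:
\begin{itemize}
\item from the root to $a^-$, for each atom $a$ of a source;
\item $a^+\to\out(w)$, for each atom $a$ of an emitter $w$;
\item $\inn(u)\to a^-$, for each atom $a$ of a client $u$;
\item the {\em feeder arcs} $c^+\to a^-$, whenever $a$ is an atom of a client
that hears the emitter of the atom $c$.
\end{itemize}
The next lemma deletes arcs by uncrossing, in the spirit of Lov\'asz's work on
rooted connectivity \cite{Lov}.

\begin{lemma}\label{lem:feeder}
One can delete feeder arcs so that at most one enters each atom, while for every
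client $v$ there is still a flow of value $\kappa=Q(k-2M)$ from the root to the
nodes $\out(w)$ with $d(w,v)>0$.
\end{lemma}

\begin{proof}
For a set $U$ of nodes that excludes the root, let $\cp(U)$ be the capacity
entering $U$, and let
\[
\miss_v(U)=\sum_{w:\,\out(w)\notin U}d(w,v).
\]
Call $U$ {\em relevant} if $\miss_v(U)\le2M$ for some $v$. We maintain
$\cp(U)\ge\kappa$ for all relevant $U$, which implies the lemma. Initially this
holds, because the flow to $v$, scaled by $Q$ and routed on feeder arcs,
delivers $Q(k-\miss_v(U))$ units into $U$.

Take an atom $a$ of a client $u$, and delete all feeder arcs entering $a^-$.
Call $U$ {\em bad} if it is relevant and now has $\cp(U)<\kappa$. Every bad set
contains $a^-$, and hence also $\inn(u)$. Removing $a^-$ from a relevant set
raises its capacity by at most one and leaves a relevant set that is not bad. So
every relevant set has capacity at least $\kappa-1$. By integrality, bad sets
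have capacity exactly $\kappa-1$.

Let $U$ be bad. Remove from it $\inn(u)$ and the nodes $c^-$ of all atoms $c$ of
$u$. The resulting set is relevant and is not bad, so
\[
\kappa\le\cp(U)+Qx_u-Qx_u\,\miss_u(U)/M.
\]
Therefore $\miss_u(U)<M$. It follows that the intersection of two bad sets is
relevant. By submodularity their union has capacity at most $\kappa-1$, so it is
bad.

Thus, if bad sets exist, their union is bad. Some deleted arc enters this union,
and that arc enters every bad set. Restoring it restores the invariant. Repeat
this for every client atom.
\end{proof}

\subsection{A linear program over blocks}

A {\em block} is a sequence of at most $b$ entries, consisting of an optional
{\em head} (a source or a gift) followed by clients. A {\em segment} of a block
is a nonempty subsequence that ends in an emitter and in which each entry is
heard by the next. It is {\em headless} if it starts with a client. A {\em use}
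of the block for $v$ is a set of disjoint segments, some of which are labeled
{\em final}. Final segments must end at neighbors of $v$, and no segment may
start at a source held by $v$.

Each emitter $w$ has a {\em spare block} of weight $s_w$. For a source, the spare
block is $(w)$, and $s_w=x_w/L$. For a client, it is a gift to $w$ followed by
$w$, and
\[
s_w=\frac{x_w}{L}\Bigl(1+\sum_{u\in N(w):\,r_u>0}\frac{x_u}{x(N(u))}\Bigr).
\]
The spare blocks of clients have total weight at most $2|x|/L$.

A {\em plan} assigns nonnegative weights to blocks, in addition to the spare
weights. For each $v$ with $r_v>0$, it divides the weight of each block among
its uses for $v$. It also specifies for $v$ numbers $\psi(w,u)\ge0$, which
vanish unless $u$ hears $w$ and $w$ is not a source held by $v$. For this $v$,
let $o(u)$ be the total weight of headless segments starting at $u$, and let
$e(w)$ be the total weight of non-final segments ending at $w$. We require the
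following.
\begin{enumerate}
\item[(P1)] Blocks have total weight at most $k+2|x|$, client entries at most
$(1+1/L)|x|$, and counted gifts at most $3|x|/L$. The blocks headed by any one
single source have total weight at most $1$.
\item[(P2)] For each $v$, final segments have total weight in $[r_v-2M,r_v]$,
all segments at most $(L+1)r_v$, and the segments starting at a source $i$ at
most $x_i$.
\item[(P3)] For each $v$, and for all $w$ and $u$,
\[
\sum_{w'}\psi(w',u)=o(u),\qquad\sum_{u'}\psi(w,u')\le e(w)+s_w,\qquad
\psi(w,u)\le\frac{L^2}{M}\,o(u)\,s_w.
\]
\end{enumerate}

\begin{lemma}\label{lem:plan}
A plan exists, and one can be found in time $(nk)^{O(L)}$.
\end{lemma}

\begin{proof}
The numbers $s_w$ are constants, so the conditions form a linear program. Its
size is $(nk)^{O(L)}$, since $L\le k$ by \eqref{eq:big}. It remains to prove
feasibility.

Apply Lemma~\ref{lem:feeder}. If the feeder arc $c^+\to a^-$ remains, call $c$
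the {\em parent} of $a$. For each $v$, decompose an integral flow of value
$\kappa$ into paths. Keep the paths that start at sources missed by $v$. They
share no atom, their number lies in $[Q(r_v-2M),Qr_v]$, and they end at
neighbors of $v$.

{\em Lengthening cycles.} Replace each atom $a$ by $L$ copies $(a,j)$,
$j\in\mathbb Z_L$. If $c$ is the parent of $a$, make $(c,j-1)$ the parent of
$(a,j)$. Each path lifts to $L$ disjoint paths. Replace $Q$ by $QL$. Every cycle
of the parent relation now has length at least $L$.

{\em Marking.} Mark each client atom independently with probability $1/L$. Also
mark one atom on each cycle, and all atoms of clients with $r_u=0$. Give each
marked atom a new parent, namely a new gift to its client. The parent relation
is now a forest. If a path has a marked atom, shorten it to start at the gift of
its last marked atom. Each path then has at most $L$ client atoms in
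expectation.

{\em Splitting.} While some node of this forest has at least $L$ proper
descendants, take a lowest such node $a$. The subtree of each child of $a$ has
at most $L$ nodes, so some of these subtrees have total size in $[L,2L)$. Detach
them and set them aside as a new tree, under a {\em substitute} for $a$:
\begin{itemize}
\item for an atom of a client $u$, a new atom of $u$ below a new gift to $u$;
\item for a gift, a new gift to the same client;
\item for an atom of a single source, a new gift to its holders;
\item for an atom of a large source, a new atom of that source.
\end{itemize}
For each $v$, at most one path goes from $a$ to a detached child. Restart that
path at the root of the new tree. Every detachment sets aside at least $L$
client atoms, so there are at most $Q|x|/L$ detachments.

All trees now have at most $b$ nodes. List each tree with parents before
children, to obtain a block of weight $1/Q$. Cut the paths of $v$ at their pool
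arcs to obtain its segments, and label the last segment of each path final. Let
$\psi_0(w,u)$ be $1/Q$ times the number of these paths on the pool arc from $w$
to $u$. Average everything over the random marking.

Conditions (P1) and (P2) now hold. In particular, random marks, cycles and
detachments each contribute counted gifts of weight at most $|x|/L$. Moreover,
\[
\sum_w\psi_0(w,u)=o(u),\qquad\sum_u\psi_0(w,u)=e(w),\qquad
\psi_0(w,u)\le x_wx_u/M.
\]
If $o(u)=0$ or $o(u)\ge x_u/L$, put $\psi(\cdot,u)=\psi_0(\cdot,u)$. Otherwise
$r_u>0$, because no headless segment starts at a marked atom. So
$x(N(u))\ge r_u\ge M$. For these $u$, put $\psi(w,u)=o(u)x_w/x(N(u))$ for
$w\in N(u)$, and $\psi(w,u)=0$ for other $w$. Together they add at most $s_w$ to
$\sum_u\psi(w,u)$. In both cases the last inequality of (P3) follows from
$x_w\le Ls_w$.
\end{proof}

\subsection{Sampling a schedule}

We use Talagrand's inequality in the following form
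\cite[Theorem 7.7.1]{AS}. Let $H$ be a function of independent trials, such that
changing one trial changes $H$ by at most $b$. Suppose that whenever $H\ge a$,
the outcomes of some $m$ trials certify this. Then
$\Pr[H\le a-zb\sqrt m]\cdot\Pr[H\ge a]\le e^{-z^2/4}$ for all $z>0$.

\begin{lemma}\label{lem:round}
Assume \eqref{eq:big}. In expected time $(nk)^{O(L)}$ one can find a schedule
with at most $(1+4\eps)|x|$ broadcasts and at most $50|x|/L$ counted gifts, in
which every $v$ has at least $(1-21\eps)r_v$ disjoint routes that start at gifts
or at packets missed by $v$.
\end{lemma}

\begin{proof}
Take a plan and perform the following independent trials. For each single
source, one trial outputs at most one block headed by it, each with probability
equal to its weight in the plan. For every other block of the plan, and for
every spare block, let $z>0$ be its weight. Then each of $\lceil z\rceil$ trials
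outputs it with probability $z/\lceil z\rceil$.

Each output receives a uniformly random round in $\{1,\dots,R\}$. Execute the
rounds in order, and execute the blocks of a round in a fixed order of the
trials. To execute a block, issue its gift if it has one, and let its clients
broadcast in order.

The number of broadcasts has mean at most $(1+3/L)|x|$ and variance at most $b$
times its mean. The number of counted gifts has mean at most $5|x|/L$. Note that
$|x|\ge\max_vr_v$. By the Chebyshev and Markov inequalities, each of the two
stated bounds fails with probability at most $1/10$.

Fix $v$ with $r_v>0$. Consider the maximum number of disjoint routes to $v$ that
start as required and involve at most $R$ blocks each. Let $H$ be the minimum of
this number and $r_v$. We claim that
\begin{equation}\label{eq:mean}
\mathbb E[r_v-H]\le10\eps r_v.
\end{equation}
Given this, $\Pr[H\ge(1-20\eps)r_v]\ge1/2$. One trial changes $H$ by at most
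$b$, and at most $Rr_v$ trials certify a lower bound on $H$. Talagrand's
inequality and \eqref{eq:big} give
\[
\Pr[H\le(1-21\eps)r_v]\le2\exp\bigl(-\eps^2r_v/(4b^2R)\bigr)\le1/(10n).
\]
So an attempt succeeds with probability at least $7/10$, and success can be
checked by maximum flow computations. It remains to prove \eqref{eq:mean}.

{\em Matching segments.} Give each non-spare output an independent random use
for $v$, distributed according to the plan. Form a bipartite graph whose left
vertices are the headless segments. Its right vertices are the non-final
segments and the spare outputs. A segment may appear on both sides. Whenever
$\psi(w,u)>0$, join each left vertex that starts at $u$ in round $j$ to each
right vertex that ends at $w$ in round $j-1$ modulo $R$. Give this edge the
weight
\[
\frac{R\,\psi(w,u)}{o(u)\,(e(w)+s_w)}\le\frac{RL^2}{M}=\frac1{bR^2}.
\]
The {\em load} $X$ of a vertex is the total weight of its edges. Condition on
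the outcome of the vertex's own trial. Then $X$ is a sum of independent
contributions from the other trials, each in $[0,R^{-2}]$. By (P3), its mean
$\nu$ lies in $[1-R^{-2},1]$ for a left vertex and in $[0,1]$ for a right
vertex. Its variance is at most $\nu/R^2$. Consequently
\[
\mathbb E(X-1)_+\le2\nu/R.
\]
For $\nu\ge1/2$ this follows from the Cauchy--Schwarz inequality. For $\nu<1/2$
it follows from $(X-1)_+\le(X-\nu)^2$.

Lower the edge weights until all loads are at most $1$. The total weight lost is
at most the sum of $(X-1)_+$ over all vertices. In expectation this is at most a
$4/R$ fraction of the expected total weight. A bipartite graph has a matching at
least as large as any fractional matching. So there is a matching of expected
size at least $(1-5/R)\sum_uo(u)$. Discard its edges whose left vertex is in
round $1$. By (P2), the expected number of unmatched left vertices is at most
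\[
(6/R)\sum_uo(u)\le6\eps r_v.
\]

{\em Forming routes.} From each final segment, follow the matching backward
through the rounds. This gives disjoint chains, each involving at most $R$
blocks. A chain stops at an unmatched left vertex, at a gift, or at a source
missed by $v$. Discard the chains of the first kind. If more than $x_i$ chains
stop at source $i$, discard the excess. The remaining chains give disjoint
routes.

The number of segments starting at a single source is at most $1$. For a large
source $i$, this number is a sum of independent indicators with mean at most
$x_i$. Its expected excess over $x_i$ is therefore at most
$\sqrt{x_i}\le\eps x_i$. Spare blocks add at most $x_i/L\le\eps x_i$ in
expectation. So the expected total excess is at most $2\eps r_v$.

Finally, the number of final segments has mean at least $r_v-2M$ and variance at
most $br_v$. Its expected shortfall from $r_v$ is at most
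$2M+\sqrt{br_v}\le2\eps r_v$. Adding the three losses gives \eqref{eq:mean}.
\end{proof}

\section{Approximation Guarantees}
\label{sec:main}

In the proofs below we obtain the factor $1+O(\eps)$ for small $\eps$. The
stated forms follow by dividing $\eps$ by a constant.

\subsection{Private packets}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $G$ be a
connected undirected graph on $n$ clients, let $q\ge2n$, and suppose that every
client holds a private packet. If $0<\eps\le1/2$ and $n\ge\eps^{-C}$, then
\[
LP\le NC\le(1+\eps)LP,
\]
and a linear scheme attaining the upper bound can be found in expected time
$(nk)^{O(\eps^{-22})}$. In particular, $NC\le(1+n^{-1/C})LP$ for all
sufficiently large $n$.
\end{theorem}

\begin{proof}
If $LP\ge n\eps^{-21}$, use Theorem~\ref{thm:large}. Otherwise let
$r=\min_vr_v\ge n-1$. Make every packet a single source, and take
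\[
L=\lceil50\,LP/(\eps r)\rceil=O(\eps^{-22}).
\]
We have $L\ge1/\eps$ because $LP\ge r$, and \eqref{eq:big} holds if $C$ is large
enough. Lemma~\ref{lem:round} gives a schedule with at most $\eps r$ gifts, as
no gift is free. Delete the gifts and the routes that start at them. Counting
also the packets that $v$ holds, we get $\lambda(v)\ge k-22\eps r_v$ for all
$v$. Apply Lemmas~\ref{lem:code} and~\ref{lem:clean}.
\end{proof}

\subsection{Split packets and disjoint sets of messages}

Splitting every packet into $t$ chunks gives an instance with $tk$ packets, each
an element of $F_q$. Its cut-set bound is $t\cdot LP$.

\begin{theorem}\label{thm:split}
There is an absolute constant $C$ with the following property. Let $G$ be a
connected undirected graph with $n$ clients and diameter $D$, let $q\ge2n$ and
$0<\eps\le1/2$, and put $m=(D/\eps)^C\log n$.
\begin{enumerate}
\item[(a)] For any side information, if every packet is split into $t\ge m$
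chunks, then $(1+\eps)\,t\cdot LP$ broadcasts of chunks suffice.
\item[(b)] If the clients hold disjoint sets of packets, and every client misses
either no packet or at least $m$ packets, then $NC\le(1+\eps)LP$.
\end{enumerate}
The schemes can be found in expected time $(nkt)^{O(D/\eps^2)}$, where $t=1$ in
case (b).
\end{theorem}

\begin{proof}
In case (a), work with the split instance, and let the chunks of each packet
form a large source. In case (b), make every packet a single source. In both
cases every gift is heard by exactly one client. Take
$L=\lceil D/\eps^2\rceil$. Then \eqref{eq:big} holds if $C$ is large enough, and
Lemma~\ref{lem:round} gives a schedule with at most $F=50|x|/L$ counted gifts.
Let $\rho$ be a client that minimizes $r_\rho$.

If $F\le\eps r_\rho$, then no gift is free. Delete the gifts, as in the proof of
Theorem~\ref{thm:main}.

Otherwise, first forward to $\rho$ the packets it misses, and from then on
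regard $\rho$ as holding all packets. Replace each counted gift to a client $u$
by broadcasts along a shortest path from $\rho$ to $u$, placed at the start of
the schedule. The total cost is at most $DF/\eps+DF=O(\eps|x|)$. Every route
that started at a gift now starts at a client that holds all packets. Keep at
most $r_v$ routes for $v$. Those that started at gifts can be prefixed with
distinct packets that $v$ misses and that its other routes do not use.

Either way, $\lambda(v)\ge k-22\eps r_v$ for all $v$. Apply
Lemmas~\ref{lem:code} and~\ref{lem:clean}.
\end{proof}

\section{Concluding remarks}
\label{sec:end}

One private packet per client makes the cut-set bound asymptotically tight for
indivisible packets on every connected undirected graph. For general instances,
the worst-case number of chunks needed to approach that bound is polynomially
related to $D+\log n$.

Our exponents are large and have not been optimized, and the running time of the
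rounding is exponential in a power of $1/\eps$. It would be interesting to know
whether $NC=LP+O(n)$ whenever all clients hold private packets, and whether
$O_\eps(D+\log n)$ chunks always suffice. Our proofs use undirected links and a
field of size at least $2n$. Directed graphs and fixed small fields are left
open.

\end{document}
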